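# On the Sample Complexity of Norm-Bounded ReLU Networks in Every Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer ReLU network with $m$ hidden units and $d$ inputs obeys two classical capacity bounds. One counts its $md$ parameters. The other is $R^2$, where $R$ is the product of the Frobenius norms of the layers divided by the margin. Vardi, Shamir and Srebro proved a lower bound of order $\min\{md,R\sqrt d\}$, up to logarithms, and left open the true sample complexity in a given dimension. In this paper we show that for all $m$, $d\ge2$ and $R\ge 2$ the fat-shattering dimension is
$$\min\{md,\;R^{2(d-1)/(d+2)}\}$$
up to a fixed power of $\log R$. When $d$ is at least a fixed positive power of $\min\{m,R\}$, we determine it up to a constant factor. We also show that, in every dimension, a spectral norm bound $B$ gives the same capacity as a Frobenius norm bound $B\sqrt{\min\{m,d\}}$, up to logarithms. The lower bounds come from hidden layers with large mutual angles, which Xie, Deng and Xing used to bound capacity from above.

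## 1 Introduction

A basic question about a learning model is how many examples it needs in order to generalize. For real-valued predictors with a bounded loss, the answer is governed by the fat-shattering dimension, the largest number of points that the model can label arbitrarily with a given margin [1]. For neural networks this quantity can be bounded through the number of parameters [1], or through the norms of the weights [2, 3].

Each bound ignores what the other uses. Consider ReLU networks with one hidden layer of width $m$, inputs in the unit ball of $\mathbb R^d$, and norm-to-margin ratio $R$. The two approaches give the upper bound $\tilde O(\min\{md,R^2\})$. Vardi, Shamir and Srebro [4, Section 3.2] proved the lower bound $\tilde\Omega(\min\{md,R\sqrt d\})$ for sufficiently large $d$. They observed that a bounded dimension might improve the dependence on the norm, and they posed the sample complexity in fixed dimension as an open problem. For spectral norm constraints, their lower bound requires a dimension polynomially large in the other parameters.

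We resolve this problem using an idea from diversity-inducing regularization. Xie, Deng and Xing [5] showed that a lower bound on the pairwise angles of the hidden units controls the spectrum of their Gram matrix, and they deduced an upper bound on the estimation error. We apply their comparison to tensor powers of the weights. It then shows that the high-degree parts of diverse units cannot cancel one another. Different diverse layers therefore compute well-separated functions, and there are enough such layers for each unit to store about $d$ bits.

Our contributions are the following.

- We determine the fat-shattering dimension for all widths, dimensions and norms, up to a fixed power of $\log R$. No constant depends on $d$.
- For $d\ge\min\{m,R\}^\gamma$, with any fixed $\gamma>0$, we show that it is
$$\Theta_\gamma\Big(\min\big\{R^2,\;md\log\big(2+\min\{m,R^2/(md)\}\big)\big\}\Big).$$
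- We extend the first result to spectral norm constraints, and we derive the minimax estimation error for the ramp loss.

Section 2 introduces the networks and the angular estimate. Section 3 states and proves the bounds. Section 4 compares them with earlier work, including results that already indicated the answer in particular regimes. Section 5 concludes.

## 2 Norm-Bounded Networks and Diverse Hidden Layers

### 2.1 Norm-Bounded Networks

Let $h(t)=\max\{t,0\}$. We study functions
$$f(x)=\sum_{j=1}^m a_jh(w_j\cdot x),\qquad \|a\|_2\|W\|_F\le R,$$
where $W$ has rows $w_j\in\mathbb R^d$. By Cauchy–Schwarz and the homogeneity of $h$, the constraint $\sum_j|a_j|\|w_j\|\le R$ defines the same class. We call this sum the *path norm*.

A class *shatters $x_1,\dots,x_n$ with margin $t$* if there are thresholds $s_i$ such that, for every $y\in\{\pm1\}^n$, some $f_y$ in the class satisfies $y_i(f_y(x_i)-s_i)\ge t$ for all $i$. The definition in [4] requires equal thresholds. Our upper bounds allow arbitrary thresholds and our constructions use equal ones, so the results hold under both definitions.

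### 2.2 Diverse Hidden Layers

The angle between unit vectors $u,v$ will mean the non-obtuse angle $\arccos|u\cdot v|$. A list of unit vectors is a *$\varphi$-diverse layer* if all its pairwise angles are at least $\varphi$. The next lemma is the operator norm estimate of [5], applied to tensor powers.

**Lemma 1.** *Let $w_1,\dots,w_k$ be $\varphi$-diverse, and let $q$ be a positive integer with $k\cos^q\varphi\le1/8$. Then $\sum_j(w_j\cdot u)^{2q}\le9/8$ for every unit vector $u$.*

*Proof.* The Gram matrix of the vectors $w_j^{\otimes q}$ has unit diagonal, and its other entries are at most $\cos^q\varphi$ in absolute value. Its largest eigenvalue is thus at most $1+(k-1)\cos^q\varphi\le 9/8$. This eigenvalue bounds $\sum_j\langle w_j^{\otimes q},u^{\otimes q}\rangle^2$. ∎

## 3 Sample Complexity Analysis

### 3.1 Setup

- Inputs lie in the unit ball of $\mathbb R^d$. We assume $m\ge1$, $d\ge2$ and $R\ge2$.
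- $V(m,d,R)$ is the largest number of points that the class of Section 2.1 shatters with margin 1. Layer norms $b,B$, input radius $b_x$ and margin $\epsilon$, as in [4], correspond to $R=bBb_x/\epsilon$.
- We write
$$K=\frac{R^2}{md},\qquad E=R^{2(d-1)/(d+2)},\qquad L=\log(2R),$$
$$\Phi=\min\{R^2,\;md\log(2+\min\{m,K\})\},\qquad \Psi=\min\{md,E\}.$$
- The letters $c,C$ denote positive absolute constants that may change between lines. A subscript $\gamma$ allows dependence on $\gamma$.

We use the following theorem of Mendelson and Vershynin [6, Theorem 1].

**Fact.** *Let $0<t<1$. Suppose $M$ functions bounded by 1 are $t$-separated in $L_2$ of a probability measure. Then they shatter at least $c\log M/\log(2/t)$ points with margin $ct$.*

### 3.2 Lower Bounds

**Theorem 1.**

*(a) For all $m,d,R$, we have $V(m,d,R)\ge c\,\Psi/L^{7/2}$.*

*(b) If $\gamma>0$ and $d\ge\min\{m,R\}^\gamma$, then $V(m,d,R)\ge c_\gamma\Phi$.*

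In particular, the dimension-free bound $R^2$ is attained up to a constant whenever $d\ge R^\gamma$ and the network has at least $R^2$ parameters.

#### 3.2.1 Proof

We construct many diverse layers, show that they compute separated functions, and convert this separation into shattering.

**Lemma 2.** *Let $D\ge2$, $k\ge1$ and $\varphi,\theta\in(0,\pi/2)$, with $2k\sin^{D-1}\varphi\le1$. There are*
$$M\ge\tfrac12\,(8k\sin^{D-1}\theta)^{-k/2}$$
*layers $W^1,\dots,W^M$, each consisting of $k$ unit vectors in $\mathbb R^D$, such that:*

1. *each $W^a$ is $\varphi$-diverse and $\|W^a\|_{op}^2\le C(1+k/D)$;*
2. *for $a<b$, at most $k/2$ vectors of $W^b$ make an angle less than $\theta$ with some vector of $W^a$.*

*Proof.* The squared sine of the angle between a uniform unit vector and a fixed line has law $\mathrm{Beta}(\frac{D-1}2,\frac12)$. Its density is an increasing multiple of the density of $\mathrm{Beta}(\frac{D-1}2,1)$. Hence the angle is less than $\theta$ with probability at most $\sin^{D-1}\theta$.

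Draw a layer sequentially, choosing each vector uniformly among those at angle at least $\varphi$ from its predecessors. At most half of the sphere is excluded at each step, so each conditional density is at most 2.

For independent uniform vectors, the operator norm bound fails with probability at most $2^{-k-1}$ when $C$ is large. This is the standard estimate for matrices with independent sub-Gaussian rows [7, Theorem 4.6.1]. For our layer it therefore fails with probability at most $1/2$.

Put $p=2k\sin^{D-1}\theta$. We may assume $4p<1$, since otherwise one layer suffices. Given the past, each new vector is within angle $\theta$ of a fixed earlier layer with probability at most $p$. Thus property 2 fails for that earlier layer with probability at most $2^kp^{k/2}=(4p)^{k/2}$. By a union bound, another layer can be added as long as fewer than $\frac12(4p)^{-k/2}$ have been chosen. ∎

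Let $g$ be a standard Gaussian vector in $\mathbb R^D$. Norms of functions in this subsection refer to its law. For a square-integrable univariate function $\psi$, let $\hat\psi_j$ be its coefficients in the orthonormal Hermite basis, and put
$$\tau_\ell(\psi)=\sum_{j\ge\ell}\hat\psi_j^2 .$$
We recall that, for unit vectors $u,v$,
$$\mathbb E\,\psi(u\cdot g)\psi(v\cdot g)=\sum_j\hat\psi_j^2(u\cdot v)^j. \tag{1}$$

**Lemma 3.** *Take the layers of Lemma 2, and positive integers $q,\ell$ with $k\cos^q\varphi\le1/8$ and $\ell\ge2q+5/\sin^2\theta$. For arbitrary signs $\varepsilon_j^a$, the functions*
$$F^a(g)=\sum_{j=1}^k\varepsilon^a_j\,\psi(w^a_j\cdot g)$$
*satisfy $\|F^a-F^b\|_2^2\ge k\tau_\ell(\psi)/2$ whenever $a\ne b$.*

*Proof.* Write $\tau=\tau_\ell(\psi)$, and let $G^a$ be the orthogonal projection of $F^a$ onto Hermite degrees at least $\ell$. By (1), each projected unit has squared norm $\tau$. Two projected units with directions $u,v$ have inner product at most $\tau|u\cdot v|^\ell$ in absolute value. Diversity gives
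$$\|G^a\|_2^2\ge k\tau(1-k\cos^\ell\varphi)\ge 7k\tau/8 .$$

Let $a<b$, and let $u$ be a vector of $W^b$. Lemma 1 gives $\sum_j|w^a_j\cdot u|^\ell\le9/8$. If $u$ is at angle at least $\theta$ from every vector of $W^a$, it gives the better bound
$$\sum_j|w^a_j\cdot u|^\ell\le\tfrac98\cos^{\ell-2q}\theta\le\tfrac98e^{-5/2}\le\tfrac18 .$$
At least half of the vectors of $W^b$ are of this kind, so $|\langle G^a,G^b\rangle|\le5k\tau/8$. Hence
$$\|F^a-F^b\|_2^2\ge\|G^a-G^b\|_2^2\ge k\tau/2 .\qquad∎$$

The signs in Lemma 3 are free, and we use them to control fourth moments. Averaging over independent signs shows that each layer has a choice with
$$\|F^a\|_4^4\le3\sum_{i,j}\mathbb E\,\psi(w_i^a\cdot g)^2\psi(w_j^a\cdot g)^2. \tag{2}$$
We always make such a choice.

**Lemma 4.** *Let $0<\lambda\le1$. Suppose $F^1,\dots,F^M$ have $L_4$ norm at most 1 and are $\lambda$-separated in $L_2$. Then there are $n\ge c\log M/\log(2/\lambda)$ points $g_i$, of norm at most $r=C\sqrt{D\log(2/\lambda)}$, with the following property. For each $y\in\{\pm1\}^n$ there are $a,b$ such that*
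$$y_i\,(F^a-F^b)(g_i)\ge c\lambda\quad\text{for all }i .$$

*Proof.* By Gaussian concentration we can take $r$ as stated with $\mathbb P(\|g\|>r)\le(\lambda/8)^4$. Clip each function to $[-8/\lambda,8/\lambda]$, and set it to zero outside the ball of radius $r$. By the fourth moment bound, each of these operations changes it by at most $\lambda/8$ in $L_2$. The modified functions are therefore $\lambda/2$-separated.

Divide them by $8/\lambda$ and apply the Fact with $t=\lambda^2/16$. It follows that the modified functions shatter the required number of points with margin $c\lambda$. These points lie in the ball, because all the modified functions vanish outside it.

Let $a$ realize $y$ and let $b$ realize $-y$. Subtracting removes the thresholds. Clipping is nondecreasing and 1-Lipschitz, so the resulting inequalities also hold for the original functions. ∎

We apply these lemmas with two choices of $\psi$. The absolute value works in every dimension.

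**Lemma 5.** *For $D\ge2$ and $k\ge1$, there are a number $\beta>0$ with*
$$k\beta^2\le CD\,k^{3/(D-1)}\log^{5/2}(2k)$$
*and at least $ckD/\log(2k)$ points in the unit ball of $\mathbb R^D$ with the following property. Every labeling of the points is realized, with margin 1 and threshold 0, by a function*
$$x\mapsto\beta\sum_{j=1}^{2k}\varepsilon_j|w_j\cdot x|,$$
*where $\varepsilon_j=\pm1$, $\|w_j\|=1$ and $\sum_jw_jw_j^{\mathsf T}\preceq C(1+k/D)I$.*

*Proof.* Take $\varphi=\theta$ with $\sin\theta=\frac1{16}(8k)^{-1/(D-1)}$. Lemma 2 gives $M\ge2^{(D-1)k}$. In Lemma 3, take $q=\lceil2\log(8k)/\sin^2\theta\rceil$ and
$$\ell=2q+\lceil5/\sin^2\theta\rceil\le Ck^{2/(D-1)}\log(2k).$$

Let $\psi(t)=|t|$. Two Gaussian integrations by parts give, for $j=2i+2$,
$$\hat\psi_j^2=\frac{2}{\pi j(j-1)}\binom{2i}{i}4^{-i}\ge cj^{-5/2}.$$
Thus $\tau_\ell(\psi)\ge c\ell^{-3/2}$. By (2), $\|F^a\|_4\le2\sqrt k$.

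Lemma 4 now applies to the functions $F^a/(2\sqrt k)$ with $\lambda=c\ell^{-3/4}$, and $\log(2/\lambda)\le C\log(2k)$. Take the points $g_i/r$ and put $\beta=Cr/(\lambda\sqrt k)$. Then $k\beta^2\le CD\log(2k)\,\ell^{3/2}$, as required. The matrix inequality follows from property 1 of Lemma 2, applied to the two layers used. ∎

A narrow bump locates the direction of a unit more precisely. This produces the logarithm in $\Phi$.

**Lemma 6.** *For each $\gamma>0$ there are $d_0$ and $C_1\ge1$, depending only on $\gamma$, such that the following holds. If $d\ge d_0$, $1\le k\le d^{2/\gamma}$ and $\frac1{2k}\le s\le\frac12$, then*
$$V\big(6k,\;d,\;\sqrt{C_1kd/s^3}\big)\ge c_\gamma\,kd\log(1/s).$$

*Proof.* Put $D=d-1$, and define $\varphi,\theta$ by $\sin^{D-1}\varphi=1/(2k)$ and $\sin\theta=s$. For large $d_0$,
$$\cos^2\varphi\le\frac{2\log(2k)}{D-1}\le d^{-1/2},\qquad 8ks^{D-1}\le s^{d/2}.$$
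Lemma 2 therefore gives $\log M\ge\frac18kd\log(1/s)$. In Lemma 3 we may take $q=\lceil8/\gamma\rceil+4$ and $\ell=2q+\lceil5/s^2\rceil$.

Put $\delta=1/(4\sqrt\ell)$. Then $\delta\ge c_\gamma s$, and so $k\delta\ge c_\gamma$. Let
$$\psi(t)=\max\{1-|t|/\delta,\,0\}=\frac{h(t+\delta)-2h(t)+h(t-\delta)}{\delta}.$$
For standard Gaussians $X,Y$ with correlation $\rho$, bounding the joint density by its maximum gives
$$\mathbb E\,\psi(X)\psi(Y)\le\frac{\delta^2}{2\pi\sqrt{1-\rho^2}}. \tag{3}$$
Take $\rho=1-1/\ell$, so that $\rho^j\ge1/e$ for $j<\ell$. By (1) and (3),
$$\sum_{j<\ell}\hat\psi_j^2\le\frac{e\delta^2\sqrt\ell}{2\pi}\le\frac\delta8 .$$
Since $\delta\le1/4$, we also have $\mathbb E\psi(X)^2\ge\frac{2\delta}{3}\cdot\frac{e^{-1/32}}{\sqrt{2\pi}}\ge\delta/4$. Hence $\tau_\ell(\psi)\ge\delta/8$.

Using $0\le\psi\le1$ and $\sin\varphi\ge1/2$ in (2) and (3), we obtain
$$\|F^a\|_4^4\le3(k\delta+k^2\delta^2)\le C_\gamma(k\delta)^2 .$$
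So Lemma 4 applies to the functions $F^a/(C_\gamma\sqrt{k\delta})$ with $\lambda=c_\gamma$. It gives at least $c_\gamma kd\log(1/s)$ points of norm at most $r$, where $1\le r\le C_\gamma\sqrt d$. Every labeling of them is realized with margin 1 by a function $C_\gamma(F^a-F^b)/\sqrt{k\delta}$.

Map $g$ to $x=(g/r,1)/\sqrt2$. This sends the points into the unit ball of $\mathbb R^d$. For a unit vector $w$ and $|b|\le1$, the function $w\cdot g+b$ is linear in $x$, with a coefficient vector of norm at most $2r$. The realizing functions are thus networks with $6k$ units and path norm at most
$$C_\gamma\frac{kr}{\delta\sqrt{k\delta}}\le\sqrt{C_1kd/s^3}.\qquad∎$$

We can now prove Theorem 1. First note that
$$V(m,d,R)\ge\min\{d,R^2\}/8. \tag{4}$$
Indeed, take $n=\min\{d,\lfloor R^2/4\rfloor\}$ standard basis vectors. The single units $h(2\sum_{i\in S}x_i)$ shatter them with threshold 1. If $m\ge2$, the functions $h(y\cdot x)-h(-y\cdot x)$ do so with threshold 0.

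*Proof of (a).* Let
$$k=\min\big\{\lfloor m/4\rfloor,\ \lfloor E/(C_2dL^{5/2})\rfloor\big\},$$
where $C_2$ is a large absolute constant. If $k=0$, then (4) suffices. Otherwise apply Lemma 5 with $D=d$. Its networks have $4k\le m$ units. Since $k\le E\le R^2$, their squared path norm is
$$16k^2\beta^2\le C\,kd\,L^{5/2}\,E^{3/(d-1)}\le E^{(d+2)/(d-1)}=R^2 .$$
They shatter at least $ckd/L\ge c\Psi/L^{7/2}$ points.

*Proof of (b).* Let $k=\min\{\lfloor m/6\rfloor,\lfloor R^2/(8C_1d)\rfloor\}$. If $d<d_0$, then $\min\{m,R\}\le C_\gamma$. In that case, and also when $k=0$, we have $\Phi\le C_\gamma\min\{d,R^2\}$, so (4) suffices.

Otherwise $1\le k\le\min\{m,R\}^2\le d^{2/\gamma}$. Apply Lemma 6 with
$$1/s=\min\big\{2k,\ (R^2/(C_1kd))^{1/3}\big\}\ge2 .$$
The width and norm constraints hold, so $V\ge c_\gamma kd\log(1/s)$. If $k=\lfloor R^2/(8C_1d)\rfloor$, this is at least $c_\gamma R^2$. If $k=\lfloor m/6\rfloor$, then $1/s\ge\max\{2,\,c_\gamma\min\{m,K\}^{1/3}\}$, and it is at least $c_\gamma md\log(2+\min\{m,K\})$. ∎

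### 3.3 Upper Bounds

**Theorem 2.** *For all $m,d,R$, we have $V(m,d,R)\le C\Phi$ and $V(m,d,R)\le C\Psi L^5$.*

Together with Theorem 1, this proves both characterizations in the introduction. A bounded dimension does lower the exponent of $R$, and the amount is exactly $6/(d+2)$.

#### 3.3.1 Proof

Fix points $x_1,\dots,x_n$ shattered with margin 1, and write $h_w=(h(w\cdot x_i))_{i\le n}\in\mathbb R^n$. We begin with the two classical bounds.

**Lemma 7.** *We have $n\le4R^2$ and $n\le Cmd\log(2m)$.*

*Proof.* For uniform signs $y$, shattering and the contraction inequality give
$$n\le\mathbb E\sup_f\sum_iy_if(x_i)\le R\,\mathbb E\sup_{\|w\|\le1}|y\cdot h_w|\le2R\,\mathbb E\Big\|\sum_iy_ix_i\Big\|\le2R\sqrt n .$$

For the second bound, assume $n\ge md$ and write $f=\sum_j\pm h(w_j\cdot x)$. By Sauer's lemma, each unit has at most $(en/d)^d$ activation patterns. Once the patterns and the signs are fixed, the values $f(x_i)$ are linear in $md$ parameters, so they produce at most $(en/(md))^{md}$ labelings. Hence $2^n\le2^m(en/d)^{2md}$, which gives the claim. ∎

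The next lemma interpolates between these bounds.

**Lemma 8.** *If $K\ge1$, then $n\le Cmd\log(2K)$.*

*Proof.* We cover the class in the norm $\|v\|_n=(\frac1n\sum_iv_i^2)^{1/2}$.

First consider single units. Let $Q=\frac1n\sum_ix_ix_i^{\mathsf T}+I/d$, and put $\|w\|_Q^2=w^{\mathsf T}Qw$. Then $\|h_w-h_{w'}\|_n\le\|w-w'\|_Q$. Also $\det Q\le(2/d)^d$, because $\operatorname{tr}Q\le2$. For $0<\eta\le1$, a $Q$-ball of radius $\eta/(2\sqrt d)$ centered in the unit ball lies in the Euclidean ball of radius $3/2$. Its volume is at least $(\eta/(2\sqrt2))^d$ times that of the unit ball. Comparing volumes shows that $\{h_w:\|w\|\le1\}$ contains an $(\eta/\sqrt d)$-net of size at most $(5/\eta)^d$.

Put $c_0=1/20$, $\eta_t=c_02^{-t}/\sqrt K$ and $T=\lceil\log_2m\rceil$. Let $\pi_t(w)$ be an element nearest to $h_w$ in the net for $\eta_t$. Note that $R\eta_t/\sqrt d=c_02^{-t}\sqrt m$. Write a network as $f=\sum_ja_jh_{w_j}$, with $\|w_j\|\le 1$ and $\sum_j|a_j|\le R$. Up to an error of at most $c_02^{-T}\sqrt m\le c_0$, it equals
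$$\sum_ja_j\pi_0(w_j)+\sum_{t=1}^Tf_t,\qquad f_t=\sum_ja_j\big(\pi_t(w_j)-\pi_{t-1}(w_j)\big).$$

In the first sum, round each $a_j$ independently and without bias to an adjacent multiple of $c_0/\sqrt m$. The mean squared error is at most $c_0^2$, so some rounding has error at most $c_0$. The resulting integer vector has $\ell_1$ norm at most $m(\sqrt{dK}/c_0+1)$, and there are at most $(C\sqrt{dK})^m$ such vectors. Including the choice of the $m$ net elements, we obtain at most $\exp(Cmd\log(2K))$ possibilities.

Next, $f_t/R$ lies in the absolutely convex hull of a fixed set of at most $(5/\eta_t)^{2d}$ vectors, each of norm at most $3\eta_t/\sqrt d$. We use Maurey's argument and average $m_t=\lceil m2^{-t}\rceil\le2m2^{-t}$ independent samples from this convex combination. Some outcome approximates $f_t$ within
$$3c_02^{-t}\sqrt{m/m_t}\le3c_02^{-t/2}.$$
The logarithm of the number of outcomes, summed over $t$, is at most
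$$C\sum_{t\ge1}md\,2^{-t}\,(t+\log(2K))\le Cmd\log(2K).$$

The total error is at most $10c_0=1/2$. So the class has a $\frac12$-cover of size $\exp(Cmd\log(2K))$. If $\|v-f_y\|_n\le1/2$, then $v_i-s_i$ has the sign $y_i$ for all but at most $n/4$ indices. One element of the cover therefore serves at most $\sum_{j\le n/4}\binom nj\le2^{0.82n}$ labelings. There are $2^n$ labelings, and the lemma follows. ∎

The last lemma captures the gain in low dimension. It uses the fact that a ReLU unit is linear on any group of points that its hyperplane does not split.

**Lemma 9.** *If $n\ge4d$, then $n^{(d+2)/(d-1)}\le CR^2d\log^4n$.*

*Proof.* The function $f=(f_y-f_{-y})/2$ has path norm at most $R$ and satisfies $y_if(x_i)\ge1$. Thus the points are nonzero, and these inequalities persist when we rescale every $x_i$ to unit length. We do so.

The compact convex set $R\operatorname{conv}\{\pm h_w:\|w\|=1\}$ then has support function at least $\|\cdot\|_1$, so it contains the cube $[-1,1]^n$. Hence each $y\in\{\pm1\}^n$ has a representation
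$$y=R\int\varepsilon\,h_w\,d\nu_y(\varepsilon,w), \tag{5}$$
where $\nu_y$ is a probability measure on signs and unit vectors. Let $\nu$ be the $w$-marginal of the average of the $\nu_y$ over $y$. Let $\nu'$ be the average of $\nu$ and the uniform measure on the sphere.

Say that $w$ *separates* $x,x'$ if exactly one of $w\cdot x$ and $w\cdot x'$ is positive. Define $N\ge0$ by
$$N+1=\lfloor(n/(4d))^{1/(d-1)}\rfloor\ge n^{1/(d-1)}/16 .$$
Draw $N$ independent vectors from $\nu'$. Put two points in the same *cell* if none of these vectors separates them.

There are at most $2(N+1)^{d-1}\le n/(2d)$ cells. To see this, rescale the points by positive factors onto two parallel affine hyperplanes. On each of them, $N$ halfspaces produce at most $(N+1)^{d-1}$ patterns.

Let $\eta=6\log n/(N+1)$. If $N\ge1$, a pair whose $\nu'$-probability of separation exceeds $\eta$ shares a cell with probability at most $n^{-3}$. If $N=0$, there is no such pair. Fix a draw in which no such pair shares a cell. Two points of one cell are then separated with probability at most $2\eta$ under $\nu$, and also under the uniform measure. The latter probability is their spherical distance divided by $\pi$, so their Euclidean distance is at most $2\pi\eta$.

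The vectors in $\mathbb R^n$ that agree with a linear function on each cell form a space of dimension at most $n/2$. Let $P$ be the projection onto its orthogonal complement. Choose a representative in each cell, and let $z_i$ be the representative of the cell of $x_i$. The vector with entries $\mathbf 1\{w\cdot z_i>0\}\,w\cdot x_i$ is annihilated by $P$. It differs from $h_w$ in coordinate $i$ only if $w$ separates $x_i$ and $z_i$, and then by $|w\cdot x_i|\le\|x_i-z_i\|$. Therefore
$$\int\|Ph_w\|_2^2\,d\nu(w)\le8\pi^2n\eta^3. \tag{6}$$

The vectors $Ph_w$ lie in at most $(n+1)^d$ subspaces of dimension at most $d$, one for each activation pattern. Let $Z(y)$ be the supremum of $y\cdot v$ over unit vectors $v$ in these subspaces. Take a $\frac12$-net of size at most $5^d$ in the unit sphere of each subspace. Hoeffding's inequality and a union bound give $\mathbb EZ(y)^2\le Cd\log n$ for uniform $y$. By (5), Cauchy–Schwarz and (6),
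$$\frac n2\le\operatorname{tr}P=\mathbb E\,y\cdot Py\le R\,\mathbb E\Big[Z(y)\int\|Ph_w\|_2\,d\nu_y\Big]\le CR\sqrt{d\log n}\,\sqrt{n\eta^3}.$$
Squaring and using $\eta\le Cn^{-1/(d-1)}\log n$ finishes the proof. ∎

We can now prove Theorem 2. If $K<1$, then $\Phi\ge R^2\log2$, so Lemma 7 gives $V\le C\Phi$. If $K\ge1$, the same bound follows from Lemmas 7 and 8. In particular $V\le CmdL$.

It remains to show that $V\le CEL^5$. If $d>L$, then $E=R^2R^{-6/(d+2)}\ge e^{-6}R^2$, and Lemma 7 suffices. Suppose $d\le L$. Then either $n<4L$, or Lemma 9 together with $n\le4R^2$ gives $n\le CEdL^4\le CEL^5$. ∎

### 3.4 Extensions

**Spectral norm constraints.** Define $V_{op}(m,d,B)$ in the same way as $V$, with the constraint $\|a\|_2\|W\|_{op}\le B$.

**Theorem 3.** *Let $B\ge4$, $u=\min\{m,d\}$ and $R=B\sqrt u$. With $\Psi$ and $L$ evaluated at this $R$,*
$$c\,\Psi/L^{9/2}\le V_{op}(m,d,B)\le C\,\Psi L^5 .$$

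*Proof.* The upper bound follows from Theorem 2, since $\|W\|_F\le\sqrt u\,\|W\|_{op}$.

For the lower bound, we combine copies of Lemma 5 without increasing the product of the norms. Let $p$ be a power of two and let $H$ be a $p\times p$ Hadamard matrix. Place a copy of the point set of Lemma 5 in each of the $p$ coordinate blocks of $\mathbb R^{pD}$.

Given a labeling, let $(\varepsilon^b_j,w^b_j)_{j\le2k}$ realize it on block $b$. For $\varepsilon=\pm1$, put $w^b_{j,\varepsilon}=w^b_j$ if $\varepsilon^b_j=\varepsilon$, and $w^b_{j,\varepsilon}=0$ otherwise. Consider
$$f(x^1,\dots,x^p)=\frac\beta p\sum_{i=1}^p\sum_{j,\varepsilon}\varepsilon\,\Big|\sum_{b=1}^pH_{ib}\,w^b_{j,\varepsilon}\cdot x^b\Big| .$$
On each block, $f$ equals the function chosen for that block. It has $8kp$ ReLU units, and $\|a\|_2^2=8k\beta^2/p$. The columns of $H$ are orthogonal, so $W^{\mathsf T}W$ is block diagonal with blocks $2p\sum_jw^b_j(w^b_j)^{\mathsf T}$. We have thus shattered at least $cpkD/\log(2k)$ points with
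$$\|a\|_2^2\|W\|_{op}^2\le C(D+k)\,k^{3/(D-1)}\log^{5/2}(2k). \tag{7}$$

Let $v=\lfloor B^2/(C_3L^{5/2})\rfloor$, where $C_3$ is a large absolute constant. Suppose that $m\ge8$ and $\min\{d,v\}\ge2L+1$. Take $D=\min\{d,v\}$ and $k=\min\{\lfloor m/8\rfloor,v\}$, and let $p$ be the largest power of two not exceeding $\min\{d/D,\,m/(8k)\}$. Then $k^{3/(D-1)}\le e^3$, so the right side of (7) is at most $B^2$. Moreover
$$pkD\ge c\min\{md,vu\}\ge c\Psi/L^{5/2},$$
which gives the claim. Three cases remain.

- If $m<8$, then $\Psi\le8\min\{d,B^2\}$. Use $V_{op}(m,d,B)\ge V(m,d,B)$ and (4).
- If $d<2L+1$, use the same inequality and Theorem 1(a). Replacing $R$ by $B$ decreases $\Psi$ by a factor of at most $d\le CL$.
- If $m\ge8$ and $v<2L+1$, then $\Psi\le B^2u\le CL^{7/2}u$. Let $p\ge u/4$ be the largest power of two not exceeding $\min\{m/2,d\}$. The functions $\frac2p\sum_i|\sum_{b\in S}H_{ib}x_b|$ shatter $p$ basis vectors with threshold 1, and their norm product is at most 4. ∎

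**Estimation error.** Let $[f]$ denote $f$ clipped to $[-1,1]$, and consider the ramp loss $(1-y[f](x))/2$ for labels $y=\pm1$.

**Corollary.** *Let $m\ge2$. Over all data distributions, the minimax expected excess risk relative to the class of Section 2.1, given $n$ examples, lies between*
$$c\,L^{-7/4}\min\{1,\sqrt{\Psi/n}\}\quad\text{and}\quad C\log^4(2Rn)\min\{1,\sqrt{\Psi/n}\}.$$

*Proof.* At margin $t\le1$, the clipped class shatters at most $V(m,d,R/t)\le C\Psi t^{-2}\log^5(2R/t)$ points. By the Fact, its $L_2$ entropy at scale $t$ is at most $C\Psi t^{-2}\log^6(2R/t)$. Dudley's integral, truncated at $n^{-1/2}$, gives the upper bound for empirical risk minimization.

For $m\ge2$, the sets in Theorem 1(a) are shattered with threshold 0. The clipped class therefore contains every binary labeling of some $N\ge c\Psi/L^{7/2}$ points. The ramp loss of any predictor $f$ is the error probability of the randomized classifier with mean $[f]$. The standard agnostic lower bound for a class of VC dimension $N$, which is $c\min\{1,\sqrt{N/n}\}$ [1, Chapter 5], completes the proof. ∎

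## 4 Related Works

### 4.1 Capacity of One-Hidden-Layer Networks

The two bounds in Lemma 7 are known [1, 2, 3]. Without a norm constraint, lower bounds of order $md\log m$ go back to Sakurai's work on threshold networks [8]. Theorems 1(b) and 2 show how much norm is needed to gain this logarithm.

Vardi, Shamir and Srebro [4] posed the problem studied here. They also proved that spectral norm $B$ allows shattering $\Omega(B^2m)$ points in a sufficiently large polynomial dimension. By Theorem 3, dimension $\max\{m,B^2\}$ is sufficient and necessary for this, up to logarithms. Daniely and Granot [9] proved a lower bound $\tilde\Omega(d^2)$, which in our normalization concerns $m$ and $R$ of order $d$. Later work treats constraints around an initialization [10, 11] and deeper networks [12], with an emphasis on bounds that do not depend on size.

The closest result in high dimension is due to Bubeck, Eldan, Lee and Mikulincer [13]. They approximately fit $n$ well-dispersed points, with $n$ polynomial in $d$, using $\tilde O(n/d)$ units of total weight $\tilde O(\sqrt n)$. This already indicates the order $\min\{md,R^2\}$ in that range, up to logarithms. We obtain the order up to a constant there, and we remove the restriction on $d$. Their result concerns given data and is algorithmic, whereas our shattered sets are not explicit.

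### 4.2 Approximation and Entropy in Fixed Dimension

For constant $d$ and unrestricted width, the exponent $2(d-1)/(d+2)$ is familiar. It appears in the approximation of zonoids [14], which Bach [15] connected to ReLU networks, and in the sharp entropy estimates of Siegel and Xu [16]. The constants in those results depend on the dimension. Our bounds are uniform in $d$ and account for the width. Lemma 9 borrows from Matoušek [14] the use of cells that are both small and rarely crossed. The sampling at several scales in Lemma 8 follows the entropy theory of convex hulls [17] and is related to the compression argument of [9].

### 4.3 Diversity and Near-Orthogonality

Our starting point is the passage from mutual angles to the Gram spectrum in [5]. Nearly orthogonal ridge functions were used for entropy lower bounds by Makovoz [18], by Klusowski and Barron [19], and in [16]. Hermite expansions and entrywise powers of Gram matrices are also standard in the study of kernel eigenvalues [20]. Lemmas 2 and 3 use two different angles: a large one within each layer and a small one between layers. This is what allows the lower bound to be sharp up to a constant.

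## 5 Conclusions

We have determined the sample complexity of norm-bounded one-hidden-layer ReLU networks in every input dimension, up to logarithmic factors, under both Frobenius and spectral constraints. For Frobenius constraints the characterization is sharp up to a constant once $d\ge\min\{m,R\}^\gamma$. The networks that attain the lower bounds are built from layers with large mutual angles. The exact logarithmic factors remain open in smaller dimensions and under spectral constraints.
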